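# The Limits of the Game Changer Problem: Tight Approximation Bounds for Installing a Unique Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the game changer problem, a designer edits a game, using rewards from a finite set, so that a target pure profile becomes the unique equilibrium. The known efficient algorithm for general-sum games installs dominant strategies, which can be far from cheapest. We determine how far it can be improved in polynomial time, for any fixed number $n\ge2$ of players with $m$ actions each and any fixed finite set of at least two reward values. For both Nash and correlated equilibrium, the additive error in $L_1$ cost can be reduced from $\Theta(m^n)$ to $O(m^{n-1})$, and this order is optimal unless P = NP. For correlated equilibrium, the ratio $1+\varepsilon m^{n-1}$ is achievable for every $\varepsilon>0$. The ratio $m^{n-1-\varepsilon}$ is NP-hard, and beating $m^{n-1}$ by any computable factor that increases to infinity would imply FPT = W[1].

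## 1 Introduction

Suppose an administrator inherits a system of $n$ strategic agents and wants them to play a particular joint action $a^\dagger$. She may rewrite their rewards, but every reward must come from a finite set $\Omega$, such as a scale of grades, and she pays the $L_1$ distance between the old game and the new one. Han, Wu, Cheng and Zhu [10] named this the game changer problem. They solve it exactly for two-player zero-sum games. For general-sum games, their algorithm A-General finds the cheapest game in which $a^\dagger$ is strictly dominant.

Dominance makes $a^\dagger$ the unique Nash equilibrium (NE) and the unique correlated equilibrium (CE). As they point out, it need not be the cheapest way to achieve either. We ask how much of the excess an efficient algorithm can recover.

CE is the natural place to hope for an exact algorithm. Uniqueness of a CE is tested by one linear program, and since $\Omega$ is finite, any small number of edits can be found by exhaustive search. We show that this search, combined with a simple rounding rule, is essentially the best one can do.

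Our contributions are as follows. Throughout, $n\geq 2$ and $\Omega$ are fixed, $|\Omega|\ge2$, and each player has $m$ actions.

- We give an algorithm, A-Top, whose cost exceeds the optimum by $O(m^{n-1})$ for both NE and CE. The worst-case excess of A-General is $\Theta(m^n)$. For CE, we obtain the ratio $1+\varepsilon m^{n-1}$ for every $\varepsilon>0$ (Section 4).
- Our main result is a matching lower bound for CE. It is NP-hard to tell whether $m^{\varepsilon}$ edits suffice or $\Omega(m^{n-1})$ are needed. Unless FPT = W[1], the order $m^{n-1}$ of the ratio cannot be improved by any computable factor that increases to infinity (Theorem 14).
- The additive bound is also optimal for NE unless P = NP (Theorem 15).

So the additive error of A-General can be improved by a factor of order $m$ and, unless P = NP, no more.

The difficulty in the lower bound is that every entry of the game can be edited. A reduction must make a few entries control $\Omega(m^{n-1})$ unwanted equilibria, while leaving no cheap way to tamper with that control. For three or more players, we use the discreteness of $\Omega$ to do this. A strictly increasing chain of $|\Omega|$ rewards can take only one sequence of values, so enforcing strict inequalities pins rewards exactly.

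## 2 Related Work

The closest work is [10], which gives exact algorithms for strict equilibria in zero-sum games and for strict dominance in general-sum games. Redesign with continuous rewards is studied in [11, 16]. We know of no earlier approximation bounds for the cost of installing a unique CE.

Sandomirskiy and Wincelberg [15] characterize the games with a unique pure coarse correlated equilibrium through *enforcement games*. They observe that such games can be much cheaper to create than dominant strategies. A-Top outputs an enforcement game, up to a shift of rewards, and its feasibility proof is their argument. Our addition is the bound on its cost and the proof that the bound is optimal.

Gilboa and Zemel [9] showed that uniqueness is hard to test for NE and easy to test for CE. The hardness holds even when a pure NE is given [6]. It rules out multiplicative guarantees for NE when $\Omega$ may depend on the instance, but it does not apply to CE. Brill, Freeman and Conitzer [3] prove hardness of completing a partially specified zero-sum game, and ask about general-sum games and CE. Their designer may not touch the specified entries. Implementation by promised payments [4, 12] has a different cost and solution concept.

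We borrow the digraph view of win-lose games from [1, 5]. Correlated equilibria supported on a cycle go back at least to Moulin and Vial [13].

## 3 Problem Setup

Fix $n\ge2$ and a set of rationals $\Omega=\{\omega_1<\dots<\omega_q\}$ with $q\geq2$, scaled so that $\omega_1=0$ and $\omega_q=1$. Let $\Delta$ be the smallest gap between two values, and let $\delta=1-\omega_{q-1}$. The input is a table $R^o$ of rational rewards, with $m\ge2$ actions per player, and a target profile $a^\dagger$.

**Definition 1 (Correlated Equilibrium).** A distribution $\mu$ on profiles is a CE of $R$ if, for every player $i$ and all actions $x,t$ of $i$,
$$\sum_{a:\,a_i=x}\mu(a)\,\bigl(R_i(t,a_{-i})-R_i(a)\bigr)\le0 .$$

For $\mathcal S\in\{\mathrm{NE},\mathrm{CE}\}$, let
$$\mathrm{OPT}_{\mathcal S}=\min\bigl\{\|R-R^o\|_1:\ \text{all entries of }R\text{ lie in }\Omega,\ \ \mathcal S(R)=\{a^\dagger\}\bigr\}.$$
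An NE always exists and is a CE, so $\mathrm{OPT}_{\mathrm{NE}}\le\mathrm{OPT}_{\mathrm{CE}}$.

This is the inner problem of [10]. Their outer problem also chooses the target, maximizing a value $V(a^\dagger)$ minus the cost. Our additive upper bound carries over by enumerating targets, and our additive lower bounds carry over by making $V$ large at one target.

A *line of player $i$* is the set of $m$ profiles obtained by fixing $a_{-i}$. An action *earns* the reward that its owner receives. An *edit* changes one entry. In our hard instances $R^o$ takes values in $\Omega$, so each edit costs between $\Delta$ and $1$.

We prove uniqueness using two rules.

**Lemma 2 (Elimination).** *Let $R$ have rewards in $[0,1]$, and suppose that on every line some action earns $1$. Let $\mu$ be a CE, and let $S$ be the set of profiles in its support at which some player earns a positive reward.*

- **(D)** *If switching from $x$ to $t$ loses nothing at any profile of $S$ containing $x$, then it gains nothing at any of them.*
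- **(Z)** *If $x$ earns $0$ at every profile of $S$ containing it, then $\mu$ never recommends $x$.*

*Proof.* No deviation loses at a support profile outside $S$. Under the hypothesis of (D), all terms in Definition 1 are therefore nonnegative, so all vanish. In (Z) this holds for every $t$. If $x$ occurred in a support profile, an action earning $1$ on that line would give a positive term. ∎

Both lower-bound constructions start from the following problem.

**Definition 3 (Selection).** An instance consists of a set $X$ of *labels*, an integer $k$, subsets $E_c\subseteq X$, and pairs $(B_c,B'_c)$ of disjoint subsets of $X$, for $c\in\mathbb Z_Q$. A set $T\subseteq X$ *crosses* a pair if it meets both sides.

- A *solution* is a set of at most $k$ labels that meets every $E_c$ and crosses no pair.
- The instance is *$\eta$-far* if every $T\subseteq X$, of any size, misses at least $\eta Q$ of the sets $E_c$ or crosses at least $\eta Q$ of the pairs.

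**Proposition 4 (Selection Hardness).**

1. *For some constant $\eta>0$, it is NP-hard to distinguish instances with a solution from $\eta$-far instances. This holds with $k\le|X|$.*
2. *From a graph and an integer $\kappa\geq3$, one can build in polynomial time an instance with $k=\binom\kappa2$ that has a solution if the graph has a $\kappa$-clique, and is $1/(2\kappa^3)$-far otherwise.*

The proof is in the Appendix. Below, $M$ is a positive multiple of $Q$, and subscripts $c\in\mathbb Z_M$ on $E,B,B'$ are read modulo $Q$.

## 4 Game Changer without Dominant Strategies

### 4.1 Algorithm A-Top

We require each target action to earn the top reward everywhere, and we forbid all players from earning it together except at $a^\dagger$:
$$a_i=a_i^\dagger\ \Rightarrow\ R_i(a)=1,\qquad\qquad a\ne a^\dagger\ \Rightarrow\ R(a)\neq(1,\dots,1).\tag{1}$$
These constraints separate over profiles, so they can be met at minimum cost one profile at a time.

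> **Algorithm A-Top.** For each profile $a$:
>
> 1. Set $R_i(a)=1$ if $a_i=a_i^\dagger$. Round every other $R^o_i(a)$ to a nearest value in $\Omega$.
> 2. If $a\neq a^\dagger$ and all $n$ rewards equal $1$, lower one of the rounded entries to $\omega_{q-1}$, choosing the one that adds the least cost.

**Theorem 5.** *A-Top runs in time $O(nm^n\log q)$. It makes $a^\dagger$ the unique NE and the unique CE, at cost at most $\mathrm{OPT}_{\mathrm{NE}}+2nm^{n-1}$.*

*Proof.* The running time is immediate. Under (1), each player can guarantee $1$. Every CE is therefore supported on profiles where everyone earns $1$, and $a^\dagger$ is the only such profile.

Let $R^*$ be optimal for NE. No $a\ne a^\dagger$ has $R^*(a)=(1,\dots,1)$, since it would be a pure NE. If $a$ contains $s$ target actions, then $R^*(a)$ can be made to satisfy (1) with no edits when $s=0$, and with at most $s+1\le2s$ edits otherwise. Summing over profiles gives at most $2nm^{n-1}$ edits, each adding at most $1$ to the cost. A-Top is optimal subject to (1), so the bound follows. ∎

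**Example 6 (The Excess of A-General).** Let every reward be $1$, except that at each $a\neq a^\dagger$ the first player with $a_i\ne a_i^\dagger$ earns $\omega_{q-1}$. This game satisfies (1), so both optima are $0$. Strict dominance requires all $n(m-1)m^{n-1}$ rewards of non-target actions to be below $1$, and only $m^n-1$ of them are. So A-General pays at least
$$\delta\bigl((n-1)m^n-nm^{n-1}+1\bigr)=\Theta(m^n).$$
Its excess never exceeds $nm^n$, since any two games with entries in $\Omega$ are within that distance.

**Corollary 7.** *For every fixed $\varepsilon>0$, a polynomial-time algorithm installs $a^\dagger$ as the unique CE at cost at most $(1+\varepsilon m^{n-1})\,\mathrm{OPT}_{\mathrm{CE}}$.*

*Proof.* Let $\bar R$ be a nearest rounding of $R^o$, and let $K=\lceil4n/(\varepsilon\Delta)\rceil$. Test every game within $K$ edits of $\bar R$, by minimizing $\mu(a^\dagger)$ over its CE polytope. Return the cheapest among the feasible games found and the output of A-Top.

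An entry that differs from $\bar R$ costs at least $\Delta/2$. So if the search misses an optimal game, then $\mathrm{OPT}_{\mathrm{CE}}\ge K\Delta/2\ge2n/\varepsilon$, and Theorem 5 gives the bound. ∎

## 5 Game Changer on Two-Player Games

In this section, rescale $\Omega$ so that its two largest values are $1$ and $0$. Any other values are negative. We write $x\to y$ if action $y$ earns $1$ against the opposing action $x$. In $R^o$, every reward not specified by an arc is $0$.

### 5.1 The Construction

Player 1 has a target action and the labels. Player 2 has a target action and an action $u$. The two targets point to each other. Every label points to $u$ and to the opposing target, and $u$ points to the opposing target.

Let $B,B'$ be sets of actions of one player, and let $C$ be a set of actions of the other. A *link from $B$ to $B'$ with guards $C$* consists of three new actions $g,h,g'$. The action $h$ belongs to the owner of $B$, and $g,g'$ belong to the opponent. Its arcs are
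$$x\to g\ \ (x\in B),\qquad g\to h\to g',\qquad g'\to x'\ \ (x'\in B'),\qquad h\to y\ \ (y\in C),$$
together with an arc from $g$ to the opposing target.

For each $c\in\mathbb Z_M$ we add two gadgets.

- The *set gadget* is a link from $\{u\}$ to $\{u\}$ with guards $E_c$.
- The *pair gadget* consists of a link from $B_c$ to $B'_c$ and a link from $B'_c$ to $B_c$, both with guard $u$. We omit it if either side is empty.

Finally, we pad both players to $m$ actions. A padding action points to the opposing target and has no other arcs. The construction fits whenever $m\ge5M+|X|+2$.

### 5.2 Analysis

**Lemma 8 (Completeness).** *If the instance has a solution $T$, then at most $2k$ edits make $a^\dagger$ the unique CE.*

*Proof.* For each $x\in T$, reverse the arc $x\to u$. Every action still has an outgoing arc, so Lemma 2 applies. Fix a CE, with $S$ as in that lemma.

Call a link *dead* if its $h$ and $g'$ are never recommended. Suppose some guard earns $1$ against every $x\in B$ for which $\{x,g\}\in S$. Applying (D) to the switch from $g$ to this guard shows that $\{g,h\}\notin S$. Since $h$ earns $1$ only against $g$, and $g'$ only against $h$, two applications of (Z) show that the link is dead. We use this criterion three times.

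1. Every set gadget is dead, because $u$ points to a guard in $T\cap E_c$.
2. A link of a pair gadget is dead if its source set misses $T$, because all labels outside $T$ point to $u$. As $T$ crosses no pair, this includes every link whose destination meets $T$.
3. A label $x\in T$ now earns $1$ in $S$ only against $u$, where the target also earns $1$. By (D), $S$ contains no profile $\{x,g\}$, since the target would gain there. So the criterion holds, with guard $u$, for every remaining link.

Every action that is still recommended points to the opposing target. By (D), both players earn $1$ at every profile of $S$. The only such profile is $a^\dagger$, and (Z) finishes the proof. ∎

**Lemma 9 (Soundness).** *If the instance is $\eta$-far, then making $a^\dagger$ the unique CE takes at least $\eta M/2$ edits.*

*Proof.* Let $R$ have unique CE $a^\dagger$, and read arcs in $R$. Put $T=\{x\in X:u\to x\}$. No $x\in T$ points to $u$, since $\{x,u\}$ would then be a pure NE. Call a gadget *clean* if no edit occurs at a profile containing one of its new actions.

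Consider a directed cycle in which the tail of each arc earns $0$. Suppose that no two actions at distance two on the cycle point to a common action. Then the uniform distribution on its arcs is a CE. Indeed, a recommended action faces its two neighbors with equal probability and earns $1$ in total against them. Every deviation earns at most $1$ in total.

If $T$ misses $E_c$ and the set gadget is clean, then
$$u\to g\to h\to g'\to u$$
is such a cycle. The action $h$ points only to $g'$ and to $E_c$, and $u$ points to none of these. The actions $g$ and $g'$ have no common out-neighbor.

If $T$ contains $x\in B_c$ and $x'\in B'_c$ and the pair gadget is clean, then
$$x\to g\to h\to g'\to x'\to\hat g\to\hat h\to\hat g'\to x$$
is such a cycle, where hats mark the second link. The actions $h,\hat h$ point only to $u,g',\hat g'$, and neither $x$ nor $x'$ points to these. The actions $g',\hat g'$ point only to labels, and $g,\hat g$ point to no label.

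Hence at least $\eta M$ gadgets are not clean. Each edit affects at most two gadgets. ∎

## 6 Game Changer on Games with Three or More Players

We return to the scale $0=\omega_1<\dots<\omega_q=1$ and assume $n\ge3$.

The solution $T$ will again be written on one line. The new obstacle is that editing all rewards on this line and on the lines crossing it takes only $O(m^2)$ edits, and much less may suffice to tamper with it. We protect it recursively, using *ladders* of rewards. The strict inequalities along each ladder are enforced by gadgets called *relays*.

### 6.1 The Construction

**Types.** Every action has a type. A *public* type is a single action. The public actions are the targets, the labels $x\in X$ of player 1, an action $u_i$ for each player $i\geq2$, and padding actions. A *private* type $t$ consists of $M$ actions $(t,c)$, with *index* $c\in\mathbb Z_M$.

A *pattern* is a profile of types, and lines of patterns are defined in the same way as lines of profiles. A profile is *void* if all its actions are private and their indices have nonzero sum.

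**Ladders.** We define *ladder lines* and *nodes* recursively.

- The *root line* $(\,\cdot\,,u_2,\dots,u_n)$ of player 1 is a ladder line.
- Each ladder line $L$ gives its player new private types $b_{L,1},\dots,b_{L,q-1}$, called *rungs*. The $q-1$ patterns on $L$ that use these rungs are nodes.
- If a node $z$ has $z_j=u_j$, then the line of $j$ through $z$ is a ladder line. Its nodes are children of $z$.

The *depth* of a node is its number of private types, which lies between $1$ and $n$. Each rung occurs only in the node where it is introduced and in that node's descendants. The root line is the only ladder line of player 1.

For $s<q-1$, the *successor* of $(b_{L,s},c)$ is $(b_{L,s+1},c)$. The successor of $(b_{L,q-1},c)$ is $u_i$ if $L$ is a line of player $i\ge2$. If $L$ is the root line, its successors are the labels in $E_c$.

**Relays.** A relay has a *source player* $j$, a set $Y$ of public actions of $j$, a *base* rung $b$ of $j$, and a list of *demands* $(l,t)$. In each demand, $t$ is a type of a player $l\ne j$. We use two kinds of relay.

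- Each node $z$ of depth at most $n-1$ has a relay. Choose $j$ with $z_j=u_j$, set $Y=\{u_j\}$, and let $b$ be the first rung on the line of $j$ through $z$. There is one demand $(l,z_l)$ for each private $z_l$. The demand for the rung introduced at $z$ is called the *test*.
- The *root relay* has $j=1$ and $Y=X$, and $b$ is the first rung on the root line. It has $2(n-1)$ demands $(l,u_l)$ for each $l\ge2$.

A relay gives each player $p\neq j$ a new private type $f_p$. Each of its demands $(l,t)$ introduces further new private types: $g$ for player $j$, $d$ and $d'$ for player $l$, and $e_p,e'_p$ for each $p\notin\{j,l\}$. The *relay patterns* are $y(x)$ for $x\in Y$, and $v,w$ for each demand:

| Pattern | Player $j$ | Player $l$ | Each $p\notin\{j,l\}$ | Loser |
|---|---|---|---|---|
| $y(x)$ | $x$ | $f_l$ | $f_p$ | $j$ |
| $v$ | $g$ | $f_l$ | $e_p$ | $l$ |
| $w$ | $g$ | $t$ | $e'_p$ | $j$ |

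The following lines are *guarded*: the line of $j$ through the patterns $y(x)$, the lines of $j$ and $l$ through each $v$, and the line of $l$ through each $w$. All fixed coordinates of a guarded line are new private types of its relay.

**Rewards.** All rewards at void profiles are $0$. At other profiles, rewards are $0$ except as follows.

- **R1.** On a ladder line $L$ of player $i$, the rung $b_{L,s}$ earns $\omega_s$. If $L$ is not the root line, then $u_i$ and the rungs of $i$'s other ladder lines earn $1$.
- **R2.** At a relay pattern, everyone except the loser earns $1$.
- **R3.** On the line of $j$ through $y(x)$, the base $b$ earns $1$. On the line of $l$ through $v$, the types $d,d'$ earn $1$. If the demand is a test, then at each non-void profile with pattern $w$, player $l$ also earns $1$ by switching to any successor of her action.
- **R4.** In the root relay, on the line of $l$ through $y(x)$, the action $(d,c)$ earns $1$ if $x\notin B_c$, and $(d',c)$ earns $1$ if $x\notin B'_c$. This applies to each demand of player $l$.
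- **R5.** A target action earns $1$ on every unguarded line of its player.

The number of private types depends only on $n$ and $q$. On every line some action earns $1$. On an unguarded line it is the target. On a guarded line it is $b$, $d$, $g$ or $t$, with a suitable index.

**Lemma 10 (Separation).** *Two distinct guarded lines of patterns meet only if they are the two lines through the same $v$.*

*Proof.* Distinct lines of one player are disjoint. Lines of two different players can meet only if they agree on all remaining coordinates, and there is at least one such coordinate. So the two lines belong to the same relay.

If neither is a line of $j$, they come from different demands and disagree at coordinate $j$. Otherwise one is a line of $j$, and the other is a line of $l$ through some $v$ or $w$. The latter has $e_p$ or $e'_p$ at a coordinate $p\notin\{j,l\}$. The only guarded line of $j$ containing either type in a fixed coordinate passes through this $v$, and it has $e_p$. ∎

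### 6.2 Analysis

**Lemma 11 (Completeness).** *If the instance has a solution $T$, then at most $k$ edits make $a^\dagger$ the unique CE.*

*Proof.* For each $x\in T$, set $R_1(x,u_2,\dots,u_n)=1$. Fix a CE, with $S$ as in Lemma 2. No void profile lies in $S$. We say that a pattern is *excluded* if no profile of $S$ has that pattern.

*Step 1: every pattern on a guarded line, other than the relay patterns, is excluded.* Such a pattern contains, as a fixed coordinate of the guarded line, a type $f_p$, $e_p$ or $e'_p$. For lines through $v$ or $w$, we take $p\notin\{j,l\}$. This type earns $1$ only at $y(x)$, $v$ or $w$, respectively, and the line of $p$ through that relay pattern is unguarded.

So switching from this type to the target never loses. At the pattern in question the type earns $0$, and the line of $p$ is unguarded by Lemma 10. The switch gains there, so (D) excludes the pattern.

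*Step 2: the root relay.* After Step 1, a label outside $T$ earns $0$ throughout $S$, so it is never recommended.

Fix a demand $(l,u_l)$ and an index $c$. The set $T$ misses $B_c$ or $B'_c$; say it misses $B_c$. In $S$, the action $(f_l,c)$ earns $1$ only at patterns $y(x)$ with $x\in T$, where $(d,c)$ also earns $1$ by R4. The switch to $(d,c)$ gains at every non-void profile with pattern $v$ in which $l$ has index $c$. If $T$ misses $B'_c$, use $(d',c)$ instead.

Thus (D) excludes $v$. Since $g$ earns $1$ only at $v$, rule (Z) excludes $w$.

*Step 3: all nodes and all patterns of their relays are excluded.* We use downward induction on depth. Suppose the claim holds at depths greater than $D$.

Let $z$ be a node of depth $D$, introduced with the rung $b_{L,s}$ of player $i$. Fix an index $c$ and a successor of $(b_{L,s},c)$. If the successor is a label, choose it in $T\cap E_c$. By Step 1 and the induction hypothesis, $(b_{L,s},c)$ earns a positive reward in $S$ only in the following places:

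- at $z$;
- on other ladder lines of $i$, where the successor earns $1$ by R1;
- at the pattern $w$ of the test of $z$, where the successor earns $1$ by R3.

The switch to the successor never turns a non-void profile into a void one, and it strictly gains at $z$. By (D), all nodes of depth $D$ are excluded.

Now suppose $D\le n-1$, and consider the relay of $z$, with source player $j$ and base $b$. By Steps 1 and 2, $u_j$ earns $1$ in $S$ only at nodes $z'$ with $z'_j=u_j$. These nodes have depth at most $D-1\le n-2$. Replacing $u_j$ by $(b,c)$ at such a node gives a non-void profile, where $(b,c)$ earns $1$ by R1.

So no switch from $u_j$ to $(b,c)$ loses in $S$. At each profile with pattern $y(u_j)$, one of these switches gains. Hence (D) excludes $y(u_j)$. Rule (Z), applied first to $f_l$ and then to $g$, excludes the patterns $v$ and $w$ of every demand.

*Step 4: conclusion.* The only patterns on guarded lines that may remain are the $y(x)$ of the root relay. They lie on a guarded line of player 1, who earns $0$ there. So switching to the target never loses in $S$, for any player.

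At $(x,u_2,\dots,u_n)$, player 2 earns $0$ on an unguarded line, so (D) excludes this pattern. Labels now earn $0$ throughout $S$, and (Z) excludes all remaining $y(x)$.

No profile of $S$ now lies on a guarded line. By (D), everyone earns $1$ at every profile of $S$. Off the guarded lines, player 1 earns $1$ only with her target or with a label on the root line, so she plays her target. A non-target action never earns a positive reward when another player uses a target. Hence $S\subseteq\{a^\dagger\}$, and (Z) finishes the proof. ∎

For soundness, fix any game $R$ with entries in $\Omega$ whose unique CE is $a^\dagger$. Put
$$T=\{x\in X: R_1(x,u_2,\dots,u_n)=1\}.$$

A *codeword* is a vector $c\in\mathbb Z_M^n$ with sum zero. There are $M^{n-1}$ codewords. A profile *belongs to* $c$ if at least $n-1$ players $i$ use a private action with index $c_i$. Any $n-1$ coordinates determine a codeword, so a profile belongs to at most $n$ codewords. Call $c$ *clean* if no edit occurs at a profile belonging to it.

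In the next proof, $c$ is clean and every private type of player $i$ is given the index $c_i$. The guarded lines at these indices are then unedited. So are the relay profiles, and the profiles obtained from $y(x)$ by switching to $d$ or $d'$. Deviations still range over all $m$ actions.

**Lemma 12 (Ladders Are Rigid).** *If $c$ is clean, then $T$ meets $E_{c_1}$, and $T$ does not cross all of the pairs $(B_{c_l},B'_{c_l})$ for $l=2,\dots,n$.*

*Proof.* We first prove the following statement for every ladder line, working up from the deepest ones.

$(\ast)$ In $R$, the first rung earns $0$ on the line, and some successor of the last rung earns $1$.

If the line fixes $n-1$ private types, it is unedited, and $(\ast)$ follows from R1. Otherwise, let $z$ be any of its nodes, introduced with a rung of player $i$. The depth of $z$ is at most $n-1$, so $z$ has a relay. By induction, every $u_p$ occurring in $z$ earns $1$ there, and the source player $j$ would earn $0$ by switching to the base $b$.

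Suppose that no successor of $z_i$ earns more than $z_i$ on the line. Consider the uniform distribution on $z$, $y(u_j)$, and the profiles $v,w$ of all demands. We check each recommended action.

- The action $u_j$ occurs in $z$ and $y(u_j)$. No deviation gains at $z$. Only $b$ gains at $y(u_j)$. It gains $1$ there and loses $1$ at $z$.
- An action $f_l$ occurs in $y(u_j)$, where it earns $1$, and in at most one $v$. Only $d,d'$ gain at $v$. They gain $1$ there and lose $1$ at $y(u_j)$.
- An action $g$ occurs in $v$ and $w$. Every deviation loses $1$ at $v$ and gains at most $1$ at $w$.
- A private action $z_l$ occurs in $z$ and in one $w$. A deviation gains at most $1$ at $z$. It loses $1$ at $w$, unless $l=i$ and it is a successor of $z_i$. In that case it gains nothing at either profile.
- Every other action earns $1$ wherever it occurs.

This is a CE different from $a^\dagger$, a contradiction. So every rung on the line earns strictly less than one of its successors. We obtain a strictly increasing chain of $q$ values in $\Omega$, which must be $\omega_1,\dots,\omega_q$. This proves $(\ast)$.

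On the root line, $(\ast)$ says that $T$ meets $E_{c_1}$ and that the base $b$ of the root relay earns $0$.

Now suppose that $T$ crosses all $n-1$ pairs. Choose $T'\subseteq T$ of size at most $2(n-1)$ that also crosses them all. Consider the uniform distribution on the profiles $(x,u_2,\dots,u_n)$ and $y(x)$ for $x\in T'$, together with the profiles $v,w$ of all demands of the root relay.

- A label $x\in T'$ earns $1$ on the root line. Only $b$ gains at $y(x)$. It gains $1$ there and loses $1$ on the root line.
- The action $f_l$ earns $1$ at every $y(x)$. A deviation can gain at only one $v$, and it must then be the $d$ or $d'$ of that demand. By R4, it loses $1$ at some $y(x)$, because $T'$ meets both $B_{c_l}$ and $B'_{c_l}$.
- A deviation from $u_l$ gains at most $|T'|$ in total on the root line. It loses $1$ at each of $2(n-1)$ profiles $w$.
- The actions $g,e_p,e'_p$ are handled as before.

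Again we have a second CE, a contradiction. ∎

**Lemma 13 (Soundness).** *If the instance is $\eta$-far, then making $a^\dagger$ the unique CE takes at least $(\eta M)^{n-1}/n$ edits.*

*Proof.* For a uniformly random codeword, $c_1$ is uniform on $\mathbb Z_M$, and $(c_2,\dots,c_n)$ is uniform on $\mathbb Z_M^{n-1}$. We apply Lemma 12 in two cases.

If $T$ misses an $\eta$ fraction of the sets, then at least an $\eta$ fraction of the codewords are not clean. Otherwise $T$ crosses an $\eta$ fraction of the pairs, and at least an $\eta^{n-1}$ fraction of the codewords are not clean. Each edit affects at most $n$ codewords. ∎

## 7 Hardness of Approximation

**Theorem 14 (Correlated Equilibrium).** *Fix $n\ge2$ and a finite $\Omega$ with $|\Omega|\geq2$. The following hold even when $R^o$ takes values in $\Omega$.*

1. *There is $\gamma>0$ such that, for every $\varepsilon>0$, it is NP-hard to distinguish $\mathrm{OPT}_{\mathrm{CE}}\le m^\varepsilon$ from $\mathrm{OPT}_{\mathrm{CE}}\ge\gamma m^{n-1}$. In particular, additive error $\gamma m^{n-1}/2$ and ratio $m^{n-1-\varepsilon}$ are NP-hard to achieve.*
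2. *Let $\varphi$ be computable, nondecreasing and unbounded. Unless FPT = W[1], no polynomial-time algorithm achieves ratio $m^{n-1}/\varphi(m)$ for all large $m$.*

*Proof.* Both constructions use at most $tM+|X|+2$ actions per player before padding, where $t$ depends only on $n$ and $q$. Put $\sigma=2(t+2)$. Given $m\ge\sigma(Q+|X|)$, let $M$ be the largest multiple of $Q$ that fits. Then $M\ge m/\sigma$, and the game can be built in time polynomial in $m$.

By Lemmas 8, 9, 11 and 13,
$$\text{solution}\ \Rightarrow\ \mathrm{OPT}_{\mathrm{CE}}\le2k,\qquad\quad\eta\text{-far}\ \Rightarrow\ \mathrm{OPT}_{\mathrm{CE}}\ge\frac{\Delta}{n}\Bigl(\frac{\eta}{\sigma}\Bigr)^{n-1}m^{n-1}.$$

For part 1, apply Proposition 4(1) and choose a polynomially large $m$ with $m^\varepsilon\ge2k$. For the ratio claim, use the gap with $\varepsilon/2$ in place of $\varepsilon$.

For part 2, apply Proposition 4(2), where $k$ and $\eta$ depend only on $\kappa$. Choose $m\geq\sigma(Q+|X|)$ large enough for the guarantee to hold and for
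$$\varphi(m)>\frac{2kn}{\Delta}\Bigl(\frac{\sigma}{\eta}\Bigr)^{n-1}.$$
We can take $m$ to be at most a polynomial in the size of the graph plus a computable function of $\kappa$. The cost returned by the algorithm then distinguishes the two cases. This makes Clique fixed-parameter tractable, and Clique is W[1]-complete [7]. ∎

The unwanted equilibria used above are correlated, so NE needs a separate argument.

**Theorem 15 (Nash Equilibrium).** *Fix $n\ge2$ and a finite $\Omega$ with $|\Omega|\geq2$. There is $\gamma>0$ such that, unless P = NP, no polynomial-time algorithm installs $a^\dagger$ as the unique NE at cost at most $\mathrm{OPT}_{\mathrm{NE}}+\gamma m^{n-1}$.*

*Proof.* Minimum vertex cover in cubic graphs is NP-hard to approximate within some constant factor greater than $1$ [2]. Take a cubic graph on vertex set $X$, with minimum cover size $\tau\ge|X|/2$.

Build the two-player game of Section 5, using the rewards $1$ and $1-\delta$, with two changes. There are no arcs between $u$ and the labels. The only gadgets are $\lceil2\delta/\Delta\rceil$ set gadgets for each edge, guarded by its two endpoints. We can take $m=O(|X|)$.

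Add players $3,\dots,n$, each with $m$ actions. They do not affect the rewards of players 1 and 2. Each earns $1$, except that she earns $1-\delta$ if players 1 and 2 both play their targets and she does not. A *layer* fixes the actions of the added players. There are $m^{n-2}$ layers.

In every layer, add the arcs $u\to x$ for $x$ in a minimum cover. The marginal of any CE on players 1 and 2 is a CE of the resulting two-player game. The proof of Lemma 8, with only set gadgets present, shows that these two players use their targets. The others then do so as well. Hence $\mathrm{OPT}_{\mathrm{NE}}\le\delta\tau m^{n-2}$.

Conversely, take any feasible game and any layer. Let $T$ be the set of labels to which $u$ points in this layer. These edits cost $\delta|T|$.

Suppose an edge misses $T$ and one of its gadgets is clean in this layer. The four-cycle of Lemma 9 then gives the uniform distribution on $\{g,g'\}\times\{u,h\}$. This is a product distribution, and the added players earn $1$ on it, so it is a second NE.

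So none of the gadgets of an uncovered edge is clean. Each edit costs at least $\Delta$ and affects at most two gadgets. These edits therefore cost at least $\delta$ per uncovered edge. Adding one endpoint of each such edge to $T$ gives a cover of size at most the layer's cost divided by $\delta$.

Applied to the cheapest layer, an algorithm with additive error $\gamma m^{n-1}$ finds a cover of size at most $\tau+\gamma m/\delta=(1+O(\gamma))\tau$. For small $\gamma$, this contradicts [2] unless P = NP. ∎

## 8 Appendix

### 8.1 Proof of Proposition 4

*Part 1.* Petrank [14] proved the following for some constant $\theta>0$. It is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a $\theta$ fraction of the edges monochromatic.

Given a graph $(V,F)$, let $X=V\times\{1,2,3\}$ and $k=|V|$. For each ordered edge $(v,v')$ and each color $\alpha$, list
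$$E=\{v\}\times\{1,2,3\},\qquad B=\{(v,\alpha)\},\qquad B'=\{(v',\alpha)\}.$$
Thus $Q=6|F|$, and a proper coloring gives a solution.

Given any $T$, color each vertex with a color selected for it by $T$, or arbitrarily if there is none. Each monochromatic edge accounts for at least three missed sets or two crossed pairs. In the negative case, the total is at least $2\theta|F|$, so the instance is $\theta/6$-far.

*Part 2.* We combine the standard edge encoding of Clique [8] with the Hadamard code. Identify the vertex set $V$ with a subset of $\mathbb F_2^s$, where $2^s\le2|V|$. We may assume $\kappa\le|V|$.

For each two-element set $P\subseteq\{1,\dots,\kappa\}$, let $X_P$ consist of the maps $x:P\to V$ whose image is an edge. Let $X$ be the disjoint union of the $X_P$. For each ordered pair of distinct sets $P,P'$ with a common element $p$, and each $\lambda\in\mathbb F_2^s$, list
$$E=X_P,\qquad B=\{x\in X_P:\langle\lambda,x(p)\rangle=0\},\qquad B'=\{x\in X_{P'}:\langle\lambda,x(p)\rangle=1\}.$$
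Then $Q\le\kappa^32^s$. The edges of a $\kappa$-clique give a solution of size $\binom\kappa2$.

Suppose there is no $\kappa$-clique. If $T$ misses some $X_P$, it misses at least $2^s$ listed sets. Otherwise, choose one member of $T$ from each $X_P$. Two of them must disagree at a common position $p$, since consistent choices would describe a clique. Half of the vectors $\lambda$ separate their two values at $p$, and each such $\lambda$ gives a crossed pair in one of the two orders. So at least $2^{s-1}\geq Q/(2\kappa^3)$ pairs are crossed. ∎
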